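# Age of Gossip in Transitive Networks With the Cuts of a Grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source sends updates to $n$ nodes that gossip at fixed Poisson rates. The known $O(n^{1/3})$ bound on the version age of a square grid uses only its cuts, that is, the total rates into sets of nodes. We determine how small the age can be with such cuts in a transitive network, where all nodes play the same role. Suppose that every cut is within a factor $1\pm\delta$ of its grid value, with $\delta\le 1/20$. The least possible age is $\Theta(n^{1/3})$ if $\delta\le n^{-2/3}$. Otherwise it is $\Theta(\delta^{-1/2}\log^{\Delta}(2n\delta^{3/2}))$, where $\Delta=1/\log_2(4/3)\approx 2.409$. We also prove a lower bound for all transitive networks that needs only one set with a small cut at each scale. When $n$ is a power of two and the prescribed cut per node decays polynomially with the set size, a hierarchical network attains this bound up to a constant factor.

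## I. Introduction

Nodes in a gossip network hear about a changing source mostly through one another, so their freshness depends on how they are connected. Version age measures freshness by counting the versions that a node has yet to receive. Yates [2] derived a recursion for its mean and obtained logarithmic scaling for the fully-connected network. Reference [3] obtained $O(n^{1/2})$ for the ring.

Srivastava and Ulukus [1] obtained $O(n^{1/3})$ for the square grid. Their argument keeps one number from each set of nodes, the total rate entering it, which we call its *cut*. Reference [4] applies the method to other topologies. Maranzatto and Michelen [5] then found the order of the age on bounded-degree graphs with equally split rates, including $\Theta(n^{1/(d+1)})$ on the $d$-dimensional grid. Their lower bound rests on graph distances. It does not say how much age the cuts themselves force.

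We answer this question for transitive networks, allowing arbitrary degrees, unequal rates and one-way links.

- Theorem 1 turns upper bounds on cuts into a lower bound on age through a scalar recursion. For $n$ a power of two and polynomially decaying cut per node, the bound is optimal up to a constant. For the cut sizes of a $d$-dimensional grid, $d\ge2$, it has order $(\log n)^{\Delta_d}$, where $\Delta_d=1/\log_2\frac{2d}{d+1}$.
- Theorem 2 gives the order of the least age when *all* cuts are within a factor $1\pm\delta$ of those of the square grid, uniformly in $n$ and $\delta\le1/20$. A tolerance of one percent allows age $\Theta((\log n)^{2.409\ldots})$ and no less, without raising any node's total rate. The order $n^{1/3}$ is forced exactly when $\delta=O(n^{-2/3})$.

The closest techniques come from long-range growth models. Exponents of the form $\Delta_d$ were found by Biskup [6] for distances in long-range percolation, with constant-factor bounds in [7]. Chatterjee and Dey [8] proved that rates $|x|^{-\alpha}$ on $\mathbb Z^d$, $d<\alpha<2d$, give passage times $(\log|x|)^{1/\log_2(2d/\alpha)+o(1)}$. Random node weights are added in [9]. We borrow two ideas from this literature: joining two growing sets by one long link [6], [8], and bounding growth by its own convolution [8], [10]. Our recursion is a discrete form of the approximate self-consistency relation of Hallatschek and Fisher [11], whose crossover estimate for power laws also suggests the scale $\delta^{-1/2}$.

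Those works prescribe how links weaken with length on a lattice. The lower bound in Theorem 1 assumes no geometry and no bound on individual links. The matching construction shows that the recursion is accurate up to a constant factor in time, however many scales are involved.

## II. System Model and the Version Age Metric

The source creates versions at rate $\lambda_e$ and updates each node of $\mathcal N$, $|\mathcal N|=n$, at rate $\lambda/n$. Node $i$ sends its version to node $j$ at rate $\lambda_{ij}$, and $j$ keeps the newer one. All processes are independent and Poisson. We set $\lambda=\lambda_e=1$, so ages are in units of $\lambda_e/\lambda$. Logarithms are to base 2.

For $i\notin S$, let $\lambda_i(S)=\sum_{j\in S}\lambda_{ij}$. The cut of $S$ is $c(S)=\sum_{i\notin S}\lambda_i(S)$. By [2], the limiting mean version age of the freshest node in $S$ satisfies

$$v_S=\frac{1+\sum_{i\notin S}\lambda_i(S)\,v_{S\cup\{i\}}}{|S|/n+c(S)}. \tag{1}$$

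A network is *transitive* if any node can be mapped to any other by a permutation that preserves all rates. All nodes then have the same age $v$, and each sends at total rate $c(\{i\})$.

We use the dual growth process of [5]. Place *arrows* from $j$ to $i$ at the times of independent Poisson processes of rate $\lambda_{ij}$. Let $B_x(s,t)$ consist of $x$ and all nodes reachable from $x$ along arrows with increasing times in $(s,t]$. Write $B_x(t)=B_x(0,t)$.

The set $B_x(t)$ is a Markov chain that adds $i$ to $S$ at rate $\lambda_i(S)$. Kill it at rate $|S|/n$. The mean lifetimes satisfy (1), which has a unique solution. Hence $v_{\{x\}}$ is the mean lifetime starting from $\{x\}$.

If $\lambda_{ij}=\lambda_{ji}$ for all $i,j$, reversing time gives

$$\{x: y\in B_x(s,t)\}\ \overset{d}{=}\ B_y(t-s). \tag{2}$$

In a transitive network, $V(t)=\mathbb E|B_x(t)|$ does not depend on $x$. We write $(V*V)(t)=\int_0^tV(s)V(t-s)\,ds$.

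## III. Version Age Under Cut Constraints

Let $\varphi=(\varphi_k)_{k\ge1}$ be positive numbers. A network is *$\varphi$-limited* if, for each $k\ge1$, some nonempty set $S$ satisfies

$$|S|\le2^k,\qquad c(S)\le\varphi_k|S|.$$

For example, cubes show that the $d$-dimensional grid is $\varphi$-limited with $\varphi_k=2\cdot2^{-k/d}$.

Set $t_0=0$, and define $t_k>0$ for $k\ge1$ by

$$\varphi_k\sum_{0\le p,q<k}2^{p+q}\,(t_k-t_p-t_q)_+=2^k. \tag{3}$$

The left side increases strictly from $0$ to $\infty$ with $t_k$, so the solution is unique. Finally, let

$$\tau(n)=\min_{0\le k\le\log n}\big(t_k+n2^{-k}\big).$$

Section III-A relates $\tau(n)$ to the least age of a transitive $\varphi$-limited network. Lemmas 1–3 give the lower bound, Lemma 4 gives the construction, and Lemma 5 evaluates $\tau(n)$. Section III-B treats networks that approximate every cut of the grid.

### A. Lower and Upper Bounds for General Transitive Networks

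**Lemma 1.** *In a transitive network, let $T$ be the first time at which $|B_x(t)|\ge N$.*

*(a) If $tV(t)\le n$, then $v\ge t/e$.*

*(b) We have $v\le\mathbb ET+n/N$. If $\mathbb P(|B_x(t)|\ge N)\ge1/2$, then $\mathbb ET\le2t$.*

**Proof:** By Jensen's inequality, the killed chain survives until $t$ with probability at least $e^{-tV(t)/n}$. This gives (a). After time $T$, the killing rate is at least $N/n$, which gives the first part of (b). For the second part, the sets $B_x(jt,(j+1)t)$, $j\ge0$, are independent copies of $B_x(t)$, and each lies in $B_x((j+1)t)$. ∎

The next lemma shows that a single small cut restrains growth from every node.

**Lemma 2.** *In a transitive network, every nonempty set $S$ satisfies*

$$V(t)\le|S|+\frac{c(S)}{|S|}\,(V*V)(t).$$

**Proof:** Let $x\in S$. If $y\in B_x(t)\setminus S$, then at some time $s$ an arrow leads from an already reached $u\in S$ to some $w\notin S$ with $y\in B_w(s,t)$. Arrows before and after $s$ are independent. Counting such arrows and nodes $y$ in expectation gives

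$$V(t)\le|S|+\sum_{u\in S,\,w\notin S}\lambda_{wu}\int_0^t\mathbb P(u\in B_x(s))\,V(t-s)\,ds. \tag{4}$$

By transitivity, $\sum_{x\in\mathcal N}\mathbb P(u\in B_x(s))$ is the same for all $u$. Summing over $u$ shows that it equals $V(s)$. The average of $\mathbb P(u\in B_x(s))$ over $x\in S$ is therefore at most $V(s)/|S|$. Averaging (4) over $x\in S$ proves the claim. ∎

**Lemma 3.** *Let $U\ge0$ be continuous and nondecreasing, with $U(0)\le1$. Suppose that, for each $k\ge1$,*

$$U(t)\le2^k+\varphi_k(U*U)(t)\qquad\text{for }0\le t\le t_k/16.$$

*Then $U(t_k/16)\le2^{k+1}$ for all $k\ge 1$.*

**Proof:** Let $s_0=0$, and let $s_k=\inf\{t:U(t)\ge2^{k+1}\}$ for $k\ge1$. It suffices to show that $16s_k\ge t_k$. Suppose that this first fails at $k$.

For $s<s_k$, we have $U(s)\le4\sum_{p<k}2^p\,\mathbf 1\{s\ge s_p\}$. Since $U(s_k)=2^{k+1}$, the hypothesis at $s_k$ gives

$$2^k\le16\varphi_k\sum_{p,q<k}2^{p+q}(s_k-s_p-s_q)_+\le\varphi_k\sum_{p,q<k}2^{p+q}(16s_k-t_p-t_q)_+.$$

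Comparison with (3) yields $16s_k\ge t_k$, a contradiction. ∎

We now build a network that grows as fast as these lemmas permit. Let $\mathcal N=\{0,1\}^m$. A *$k$-block* is a set of $2^k$ nodes that share their last $m-k$ bits. For $1\le k\le m$, *layer $k$* puts rate $2^{16}\varphi_k2^{-k}$ on every ordered pair within a $k$-block. We include loops, which have no effect. The layers are independent and their rates add. Let $B^k_x$ be the growth process that uses only layers $1,\dots,k$.

An induction over layers cannot afford to lose a constant factor in time, or a constant amount of probability, at each step. We avoid both losses by carrying an entire tail bound.

**Lemma 4.** *For $0\le k\le m$, there are $\mu_k,\omega_k\ge0$ with $\mu_k+\omega_k=t_k$ such that*

$$\mathbb P\big(|B^k_x(\mu_k+\theta\omega_k)|<2^{k-3}\big)\le e^{-16\theta}\qquad\text{for all }\theta\ge0.$$

**Proof:** The case $k=0$ is trivial. Assume the claim for all indices below $k$.

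*Choice of parameters.* Consider the pairs $p,q<k$ for which $g_{pq}=t_k-t_p-t_q>0$ and $\omega_p\le\omega_q$. Give each the weight $2^{p+q}g_{pq}$. By (3) and symmetry, the total weight is at least $2^{k-1}/\varphi_k$. Put

$$\sigma_{pq}=t_k-\mu_p-\mu_q=\omega_p+\omega_q+g_{pq}\in(0,t_k].$$

Let $\sigma$ be a weighted median of these numbers. Set $\omega_k=3\sigma/4$ and $\mu_k=t_k-\omega_k$.

Fix $\theta\ge0$, and write $r=\theta+1/3$ and

$$t=\mu_k+\theta\omega_k=t_k+\tfrac34(\theta-1)\sigma.$$

Keep only the pairs with $(\theta-1)\sigma_{pq}\le(\theta-1)\sigma$. Since $\sigma$ is a median, their total weight $M$ is at least $2^{k-2}/\varphi_k$. For each kept pair, $\omega_p\le\omega_q$ gives

$$t\ge\mu_p+\mu_q+\tfrac34r\sigma_{pq}\ge(\mu_p+r\omega_p)+\big(\mu_q+\tfrac r2\omega_q\big)+\tfrac34rg_{pq}.$$

Thus the interval

$$I_{pq}=\big[\mu_p+r\omega_p,\ t-\mu_q-\tfrac r2\omega_q\big]\subseteq[0,t]$$

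has length at least $\frac34rg_{pq}$.

*The lower layers.* Reveal layers $1,\dots,k-1$. For $y$ in the $k$-block of $x$, write

$$B(s)=B^{k-1}_x(s),\qquad C_y(s)=\{w:y\in B^{k-1}_w(s,t)\}.$$

Say that $B$ *fails* $(p,q)$ if $|B(s)|<2^{p-3}$ at the left end of $I_{pq}$. Say that $C_y$ fails $(p,q)$ if $|C_y(s)|<2^{q-3}$ at the right end. By the induction hypothesis and (2), these events have probabilities at most $e^{-16r}$ and $e^{-8r}$, respectively.

Call $B$ or $C_y$ *poor* if the pairs it fails weigh more than $M/4$. By Markov's inequality, $B$ is poor with probability at most $4e^{-16r}$, and $C_y$ is poor with probability at most $4e^{-8r}$.

The $k$-block of $x$ consists of two $(k-1)$-blocks. In each, the probability that more than half of the nodes $y$ have a poor $C_y$ is at most $8e^{-8r}$. These two events depend on disjoint sets of arrows, so both occur with probability at most $64e^{-16r}$.

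Hence, except with probability $68e^{-16r}$, $B$ is not poor and there is a set $Y$ of at least $2^{k-2}$ nodes whose $C_y$ are not poor. Fix such an outcome of the lower layers.

*Layer $k$.* Let $y\in Y$. The pairs failed by neither $B$ nor $C_y$ weigh at least $M/2$. For such a pair and $s\in I_{pq}$, we have $2^p\le8|B(s)|$ and $2^q\le8|C_y(s)|$. At a fixed $s$, the sum of $2^{p+q}$ over those pairs with $s\in I_{pq}$ is therefore at most $2^8|B(s)||C_y(s)|$. Integrating,

$$\int_0^t|B(s)|\,|C_y(s)|\,ds\ge2^{-8}\cdot\frac{3r}4\cdot\frac M2\ge\frac{2^{k-12}\,r}{\varphi_k}.$$

The number of layer-$k$ arrows that lead from $B(s)$ to $C_y(s)$ at their own time $s$ is thus Poisson with mean at least $16r$. Any such arrow puts $y$ in $B^k_x(t)$. By Markov's inequality, more than half of $Y$ is missed with probability at most $2e^{-16r}$.

Altogether, $\mathbb P(|B^k_x(t)|<2^{k-3})\le70e^{-16r}\le e^{-16\theta}$, since $e^{16/3}>70$. ∎

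**Lemma 5.** *Fix $d>1$ and $K>0$, and let $\varphi_k=K2^{-k/d}$. Then $t_k=\Theta(k^{\Delta_d})$ and $\tau(n)=\Theta((\log n)^{\Delta_d})$.*

**Proof:** Multiplying $\varphi$ by $K$ divides every $t_k$ by $K$, so take $K=1$. Let $\eta=(d+1)/(2d)$, so that $2\eta^{\Delta_d}=1$ and $\Delta_d>1$. The sum in (3) equals $2^{2\eta k}$.

For large $k$, the term $p=q=\lceil\eta k\rceil$ gives $t_k+1\le2(t_{\lceil\eta k\rceil}+1)$. The index becomes bounded after $\Delta_d\log k+O(1)$ iterations. Hence $t_k=O(k^{\Delta_d})$.

Conversely, the largest term of the sum has $t_p+t_q<t_k$ and $2^{p+q}\ge2^{2\eta k}/(k^2t_k)$. Thus $p+q\ge2\eta k-O(\log k)$. Choose $\gamma$ with $\max\{1,\Delta_d-1\}<\gamma<\Delta_d$, and let $f(x)=x^{\Delta_d}+x^\gamma$. By convexity,

$$f(p)+f(q)\ge k^{\Delta_d}+2\eta^\gamma k^\gamma-O(k^{\Delta_d-1}\log k).$$

Since $2\eta^\gamma>1$, this is at least $f(k)$ for all $k$ beyond some $k_0$. Choose $\varepsilon>0$ so that $t_k\ge\varepsilon f(k)$ for $k\le k_0$. Induction extends this inequality to every $k$.

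Taking $k=\lfloor\log n\rfloor$ bounds $\tau(n)$ from above. For the lower bound, every $k$ satisfies $k\ge\frac12\log n$ or $n2^{-k}\ge\sqrt n$. ∎

**Theorem 1.**

*(a) Every transitive $\varphi$-limited network on $n$ nodes has $v\ge\tau(n)/(32e)$.*

*(b) Let $n=2^m$, $m\geq1$, and suppose that $\sum_{i=k}^m\varphi_i\le D\varphi_k$ for $1\le k\le m$. Then some transitive $\varphi$-limited network, with total rate at most $\varphi_1$ per node, has $v\le2^{17}D\,\tau(n)$.*

*In particular, let $\varphi_k=K2^{-k/d}$ with $K>0$ and $d>1$ fixed. For $n$ a power of two, the least age of a transitive $\varphi$-limited network is $\Theta((\log n)^{\Delta_d})$. The lower bound holds for all $n$.*

**Proof:** (a) Write $\tau=\tau(n)\le n$ and $t=\tau/32$. By Lemma 1, it suffices to show that $tV(t)\le n$. This is clear if $t\le1$.

Otherwise, choose $k$ with $2n/\tau\le2^k<4n/\tau$. Then $1\le k\le\log n$, so $t_k\ge\tau-n2^{-k}\ge\tau/2$. Lemmas 2 and 3 give

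$$V(t)\le V(t_k/16)\le2^{k+1}<8n/\tau,$$

and hence $tV(t)\le n$.

(b) Divide all rates of the hierarchical network by $2^{16}D$. The network is transitive, and each node has total rate at most $\sum_{i=1}^m\varphi_i/D\le\varphi_1$. Only layers above $k$ enter a $k$-block, so its cut per node is at most $\sum_{k<i\le m}\varphi_i/D\le\varphi_k$. For $k>m$, take $S=\mathcal N$. Thus the network is $\varphi$-limited.

Lemma 4 with $\theta=1$ and Lemma 1(b) give $v\le2^{17}Dt_k+8n2^{-k}$ for every $k\le m$. Minimizing over $k$ proves (b).

The last statement follows from Lemma 5 with $D=(1-2^{-1/d})^{-1}$. ∎

### B. Networks That Approximate Every Cut of the Grid

Let $\mathcal N=\mathbb Z_L^2$, with $n=L^2$ and $L\ge10$. The grid of [1] has rate $1/4$ from each node to each of its four neighbors. Denote its cuts by $c_G(S)$ and its graph distance by $\operatorname{dist}$. A network on $\mathcal N$ is *$\delta$-close* to the grid if

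$$|c(S)-c_G(S)|\le\delta\,c_G(S)\qquad\text{for every }S\subseteq\mathcal N.$$

Throughout this subsection, $0<\delta\le1/20$, $R=\delta^{-1/2}$ and $\Delta=\Delta_2$. All implied constants are absolute.

**Lemma 6.** *In a transitive $\delta$-close network, every $\rho\ge\max\{1,12t\}$ satisfies*

$$V(t)\le26\rho^2+\frac{4\delta}{\rho}\,(V*V)(t).$$

**Proof:** The quantity

$$\lambda_{ij}+\lambda_{ji}=c(\{i\})+c(\{j\})-c(\{i,j\})$$

is within $4\delta<1/4$ of its grid value. It therefore exceeds $1/4$ exactly when $i$ and $j$ are grid neighbors. Thus every rate-preserving permutation preserves $\operatorname{dist}$, and $\kappa=\sum_i\lambda_{ij}\operatorname{dist}(i,j)$ does not depend on $j$.

Consider the $2L$ bands formed by $\lfloor L/2\rfloor$ cyclically consecutive rows or columns. Exactly $\operatorname{dist}(i,j)$ of them contain $j$ but not $i$. Their cuts hence sum to $n\kappa$, while their grid cuts sum to $n$. So $\kappa\le1+\delta$.

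Subtracting $c(\{j\})\ge1-\delta$ gives $\sum_i\lambda_{ij}(\operatorname{dist}(i,j)-1)\le2\delta$. Therefore

$$\sum_{i:\ \operatorname{dist}(i,j)\ge2}\lambda_{ij}\operatorname{dist}(i,j)\le4\delta. \tag{5}$$

We count the nodes of $B_x(t)$ in three groups. First, at most $25\rho^2$ nodes lie within distance $2\rho$ of $x$.

Second, each node emits arrows at rate at most 2. For $l\ge\rho$, the expected number of paths from $x$ with $l$ arrows in $(0,t]$ is at most $(2t)^l/l!\le(2et/l)^l\le2^{-l}$. Paths with at least $\rho$ arrows thus reach at most one node in expectation.

Every remaining node $y$ is reached by a path whose arrows of length at least 2 have total length at least $\rho$. For each arrow $u\to w$ of length at least 2 that leaves a reached node at a time $s$, give $\operatorname{dist}(u,w)/\rho$ to every node of $B_w(s,t)$. Then $y$ receives at least 1. By (5) and the counting used in (4), the expected total given out is at most $(4\delta/\rho)(V*V)(t)$. ∎

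**Lemma 7.** *If $n\ge R^3$, there is a translation-invariant network with $(1-\delta)c_G(S)\le c(S)\le c_G(S)$ for all $S$ and*

$$v=O\big(R\log^\Delta(2n/R^3)\big).$$

**Proof:** *Construction.* For $z\in\mathbb Z_L^2$, let $|z_1|,|z_2|$ be the cyclic distances of its coordinates from 0. Let $Q(\ell)=\{z:|z_1|,|z_2|\le\ell\}$. For $\ell\ge1$ we have $|Q(\ell)|\le9\ell^2$, and also $|Q(\ell)|\ge\ell^2$ if $\ell\le L$. Define

$$h_k=(4/3)^k+3k+12,\qquad\ell_k=\min\big\{R2^{h_k},\sqrt{n/R}\big\}.$$

Let $J\ge0$ be the first index with $\ell_J=\sqrt{n/R}$. If $J\ge1$, then $(4/3)^{J-1}\le\log(n/R^3)$. In all cases,

$$2^J=O\big(\log^\Delta(2n/R^3)\big). \tag{6}$$

Give each grid link the rate $(1-\delta)/4$. For $1\le k\le J$, add the rate

$$b_k=\frac{\delta\,2^{-k}}{486\,\ell_k^3}$$

to every ordered pair of distinct nodes whose difference lies in $Q(3\ell_k)$.

*Cuts.* Let $a(z)$ be the total rate added at displacement $z$. Then

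$$\sum_za(z)|z_1|=\sum_za(z)|z_2|\le\sum_{k=1}^J243\,\ell_k^3b_k\le\delta/2.$$

Fix $S$, and let $F(z)=|\{x\in S:x+z\notin S\}|$. This function is even and subadditive, so $F(z)\le|z_1|F(1,0)+|z_2|F(0,1)$. Also, $c_G(S)=\frac12(F(1,0)+F(0,1))$. The added links thus contribute $\sum_za(z)F(z)\le\delta c_G(S)$, which proves the bounds on $c(S)$.

*Growth.* Let $T_y$ be the time at which $B_0$ reaches $y$. Let $H_k$ be the first time at which it contains at least $N_k=2^{-k-1}\ell_k^2$ nodes of $Q(\ell_k)$, and put $u_k=\mathbb EH_k$. At least a fraction $1-2^{-k-1}$ of the nodes $y\in Q(\ell_k)$ have $T_y\ge H_k$. Hence

$$u_k\le(1-2^{-k-1})^{-1}\max_{y\in Q(\ell_k)}\mathbb ET_y. \tag{7}$$

Grid links have rate at least $1/8$, so following a shortest grid path gives $u_0\le32\ell_0=O(R)$.

Now let $1\le k\le J$ and $y\in Q(\ell_k)$. At time $H_{k-1}$, the process contains a set $A\subseteq Q(\ell_{k-1})$ with $|A|\ge N_{k-1}$. Condition on $A$. By the strong Markov property and (2), the further time needed to reach $y$ from $A$ has the law of the time that a fresh copy of $B_y$ needs to meet $A$.

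That copy acquires at least $N_{k-1}$ nodes of $y+Q(\ell_{k-1})$ in mean time $u_{k-1}$. Each of these differs from each node of $A$ by an element of $Q(3\ell_k)$. If the copy has not yet met $A$, it then does so at rate at least $b_kN_{k-1}^2$. Since $3h_k-4h_{k-1}=-3k$,

$$\frac1{b_kN_{k-1}^2}=\frac{486\cdot8^kR^2\ell_k^3}{\ell_{k-1}^4}\le486R.$$

Thus (7) gives

$$u_k\le(1-2^{-k-1})^{-1}(2u_{k-1}+486R).$$

The product $\prod_k(1-2^{-k-1})^{-1}$ converges, so $u_J=O(2^JR)$. Finally, $n/N_J=2^{J+1}R$. Lemma 1(b) and (6) complete the proof. ∎

**Theorem 2.** *Let $n=L^2\ge100$ and $0<\delta\le1/20$. Let $v^*(n,\delta)$ be the least version age of a transitive network that is $\delta$-close to the grid. With absolute constants,*

$$v^*(n,\delta)=\begin{cases}\Theta(n^{1/3}),&\delta\le n^{-2/3},\\[3pt]\Theta\big(\delta^{-1/2}\log^\Delta(2n\delta^{3/2})\big),&\delta\ge n^{-2/3},\end{cases}$$

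*where $\Delta=1/\log(4/3)$. The upper bounds are attained by translation-invariant networks in which each node sends at total rate at most 1.*

**Proof:** First let $\delta\ge n^{-2/3}$, that is, $n\ge R^3$. Lemma 7 gives the upper bound.

For the lower bound, take any transitive $\delta$-close network and put $U(s)=V(Rs)/(26R^2)$. Lemma 6 with $\rho=R2^{k/2}$ becomes

$$U(s)\le2^k+104\cdot2^{-k/2}(U*U)(s)\qquad\text{for }s\le2^{k/2}/12.$$

Let $\varphi_k=K2^{-k/2}$, for which $t_k=\Theta(k^\Delta/K)$ by Lemma 5 and its proof. Fix an absolute constant $K\ge104$ so large that $t_k\le2^{k/2}$ for all $k$. Lemma 3 now applies to $U$. For every sufficiently small absolute constant $\varepsilon>0$, it gives

$$V(\varepsilon Rk^\Delta)\le52R^22^k\qquad\text{for all }k\ge1.$$

Choose $k=1+\lfloor\frac12\log(n/R^3)\rfloor$ and $t=\varepsilon Rk^\Delta$. Since $k^\Delta2^k=O(4^k)=O(n/R^3)$, we have $tV(t)\le n$ for small enough $\varepsilon$. Lemma 1(a) yields $v\ge t/e$. As $k\ge\frac13\log(2n/R^3)$, this is the stated lower bound.

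Now let $\delta<n^{-2/3}$. A $\delta$-close network is also $n^{-2/3}$-close, and $n^{-2/3}\le1/20$. The first case therefore gives $v=\Omega(n^{1/3})$. The grid itself has age $O(n^{1/3})$ by [1], [5]. ∎

## IV. Discussion

**Remark 1.** For $\varphi_k=2^{-k/d}$, the network of Theorem 1(b) also obeys the cut *lower* bound of a $d$-dimensional grid. Given $|S|\le n/2$, choose $k$ with $2|S|\le2^k<4|S|$. Layer $k$ alone gives

$$c(S)\ge|S|\varphi_k/(2D)=\Omega(|S|^{1-1/d}).$$

Under this bound, $B_x$ reaches $N\le n/2$ nodes in mean time $O(N^{1/d})$. Lemma 1(b) then gives $v=O(n^{1/(d+1)})$, which is the argument of [1] in dual form. Among transitive networks whose smallest cuts scale like those of the $d$-dimensional grid, $d\ge2$, the extreme ages thus have orders $(\log n)^{\Delta_d}$ and $n^{1/(d+1)}$. The grid is at the stale end of this range.

**Remark 2.** Theorem 1(a) needs transitivity. A complete binary tree with equally split rates is $\varphi$-limited with $\varphi_k=2^{-k}$, because only one link enters each subtree. Its age is nevertheless $O(\log n)$ by [5].

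**Remark 3.** For a nonincreasing sequence $\varphi$ that decays slowly, the factor $D$ in Theorem 1(b) can be as large as $\log n$. We do not know whether this factor can always be removed.

## V. Conclusion

We proved a converse to the cut method for version age in transitive gossip networks. It is tight up to constants for polynomially decaying cut per node when $n$ is a power of two. Among transitive networks that match every cut of the square grid to a fixed small tolerance, the $O(n^{1/3})$ age of [1] improves to $\Theta((\log n)^{1/\log_2(4/3)})$ and no further. The improvement in order disappears at tolerance $n^{-2/3}$.

## References

[1] A. Srivastava and S. Ulukus, "Age of gossip on a grid," arXiv:2307.08670, 2023.

[2] R. D. Yates, "The age of gossip in networks," *IEEE ISIT*, 2021.

[3] B. Buyukates, M. Bastopcu and S. Ulukus, "Version age of information in clustered gossip networks," arXiv:2109.08669, 2021.

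[4] A. Srivastava and S. Ulukus, "Network connectivity–information freshness tradeoff in information dissemination over networks," arXiv:2405.19310, 2024.

[5] T. J. Maranzatto and M. Michelen, "Age of gossip from connective properties via first passage percolation," arXiv:2409.12710, 2024.

[6] M. Biskup, "On the scaling of the chemical distance in long-range percolation models," *Ann. Probab.*, 2004.

[7] M. Biskup and J. Lin, "Sharp asymptotic for the chemical distance in long-range percolation," *Random Structures & Algorithms*, 2019.

[8] S. Chatterjee and P. S. Dey, "Multiple phase transitions in long-range first-passage percolation on square lattices," *Comm. Pure Appl. Math.*, 2016.

[9] S. Chatterjee, P. S. Dey and D. Kim, "Inhomogeneous long-range first-passage percolation in a random vertex environment," arXiv:2609.20422, 2026.

[10] P. Trapman, "The growth of the infinite long-range percolation cluster," *Ann. Probab.*, 2010.

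[11] O. Hallatschek and D. S. Fisher, "The acceleration of evolutionary spread by long-range dispersal," arXiv:1403.4639, 2014.
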